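# The Boundedly Rational User Equilibrium: Lipschitz continuity of the best case and a sharp modulus for the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider static traffic assignment with fixed demand, in which travelers accept any route within an additive indifference band of a shortest route. Eikenbroek, Still, van Berkum and Kern (2018) proved that the least and greatest total travel time over these equilibria are continuous in the band when link latencies are separable, continuous, convex and strictly increasing. We assume only that latencies are separable, continuous and nondecreasing. We prove that the best-case value is globally Lipschitz in the vector of bands, with a constant per unit of demand that does not depend on the latencies. On a network with $m$ links this constant is at most $m^{m/2+1}$, and exponential growth in $m$ is unavoidable even for one origin-destination pair. For the set of equilibrium path flows and for the worst-case value, we give bounds in terms of the modulus of continuity of the inverse latencies. These bounds yield continuity for strictly increasing latencies, and Hölder continuity with the best possible exponent $1/\beta$ for BPR latencies of power $\beta\ge1$. Finally, the optimal value of risk-prone second-best toll pricing with link toll caps is Lipschitz in the bands and the caps, again uniformly in the latencies.

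*Keywords:* Bounded rationality; Indifference band; Lipschitz continuity; Switching costs; Second-best toll pricing

## 1. Introduction

A Wardrop equilibrium places every traveler on a shortest route. The *Boundedly Rational User Equilibrium* (BRUE) of Mahmassani and Chang (1987) asks less: no traveler can save more than a given amount of time, the *indifference band*, by changing routes. Many flows usually meet this condition. A policy is therefore judged by the least and the greatest total travel time among them, the Best-case and Worst-case values (Lou et al., 2010).

*Uncertainty in the indifference band.*

The band has to be estimated, so one needs to know how an estimation error affects these two values. The main theorem of Eikenbroek et al. (2018, Theorem 8 and Remark 1) states that both are continuous in the band, provided that the latencies are separable, continuous, convex and strictly increasing. It gives no bound on the size of the effect. Their analysis also establishes continuity of the set of BRUE link flows, but not of the set of BRUE path flows.

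We give quantitative bounds for all separable, continuous and nondecreasing latencies. The two values turn out to behave differently. Let $D$ be the total demand and $m$ the number of links.

- The Best-case value is globally Lipschitz in the vector of bands, with constant $LD$. The factor $L\le m^{m/2+1}$ depends only on the network and its origin-destination pairs (Theorem 4). Neither convexity, strict monotonicity nor a bound on the slopes of the latencies is needed.
- The factor $L$ must in general be exponential in $m$, even on acyclic networks with one origin-destination pair (Proposition 10).
- The set of BRUE path flows and the Worst-case value are controlled by the modulus of continuity of the inverse latencies (Theorem 5). Both are continuous if the latencies are strictly increasing, and they can jump otherwise. On a network with six links the modulus is attained, up to a constant factor, for every convex, strictly increasing latency with positive free-flow time (Proposition 9).

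The upper bounds come from a single construction. Given a BRUE flow, we charge each traveler a cost for leaving the current route, slightly below the time that the traveler could save. The resulting equilibrium satisfies a narrower band, and only shortest routes gain flow.

*Network design with boundedly rational travelers.*

For a fixed toll vector, the Best-case travel time can jump as the band varies. We prove that this cannot happen once the tolls are optimized between zero and given caps. For the same class of latencies, the optimal risk-prone value is globally Lipschitz in the bands and the caps, with a constant that does not depend on the latencies (Theorem 8).

*Related literature.*

Di et al. (2013) described BRUE flows as exact equilibria under path-dependent perturbations of the costs. Eikenbroek et al. (2018) built their bilevel model on this description, and we use it in Section 5. For affine latencies, Eikenbroek et al. (2018, Section 3.1) report that the BRUE flows supported on a fixed set of paths depend on the band in a Lipschitz way. They note that this does not imply continuity of the whole BRUE set. Di et al. (2016) obtained semicontinuity results for tolls under affine latencies.

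The quantitative results that we know for the total travel time compare an approximate equilibrium with an exact one. The closest is due to Massicot and Langbort (2024, Theorem 8). For a common band $\varepsilon\to0$, they bound the increase in average travel time over the Wardrop equilibrium by $L_G\varepsilon+o(\varepsilon)$, with $L_G$ depending only on the graph. For multiplicative tolerances, bounds were given by Kleer and Schäfer (2017), Takalloo and Kwon (2020) and Cheng and Jiang (2026). The last paper shows that, for polynomial latencies of fixed degree, the largest relative change is of order $\sqrt\varepsilon$ over all congestion games and of order $\varepsilon$ on series-parallel networks of fixed depth. In these results one of the two tolerances is zero. Here both bands are arbitrary, so both sets of flows may be nonconvex. Proposition 9 shows that the linear behavior of the worst case at zero does not persist at other bands.

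For exact equilibria, Lu and Nie (2010) proved continuity of the set of path flows under strict monotonicity. Josefsson and Patriksson (2007) showed that link costs can be more regular than link flows. Paul et al. (2026, Proposition 2) give a Hölder bound for link flows under toll changes with Bureau of Public Roads (BPR) latencies.

Several of our tools are known. The conformal decomposition is due to Rockafellar (1969). Its use for sensitivity bounds follows Granot and Veinott (1985) and Cook et al. (1986); see Ekbatani et al. (2021) for a survey. Switching costs were studied as a behavioral model by Gentile et al. (2019), whereas we use them as a proof device. Lemma 7 is in the spirit of the sign-preserving rounding of Frank and Tardos (1987). Exponential amplification of equilibrium costs was found by Lin et al. (2011) in networks with two commodities.

Section 2 sets out the model, and Section 3 introduces the two tools of the analysis. Section 4 contains the main theorems. Section 5 treats tolls, and Section 6 gives the examples that provide the lower bounds.

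## 2. Problem formulation

### 2.1. Static traffic assignment

Let $G=(V,E)$ be a directed network with $m=|E|$ links, where parallel links are allowed. Each commodity $k\in\mathcal K$ has an origin, a different destination, a demand $d_k>0$ and a nonempty set $\mathcal P_k$ of simple paths between the two. Sections 3–5 hold for any choice of these sets. In Section 6 they consist of all simple paths.

Let $\mathcal P$ be the disjoint union of the $\mathcal P_k$, let $D=\sum_k d_k$, and let $h\le m$ be the largest number of links on a path. We write $\Lambda$ for the commodity-path incidence matrix and $\Delta$ for the link-path incidence matrix. The feasible path flows form the polytope

$$\mathcal F_0=\{f\in\mathbb R^{\mathcal P}\mid \Lambda f=d,\ f\ge0\}.$$

The link flow of $f$ is $x=\Delta f\in[0,D]^E$. The following assumption is in force throughout.

**Assumption 1.** The latency of each link $e$ is a continuous, nondecreasing function $l_e:[0,D]\to\mathbb R_+$ of $x_e$ alone.

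For $p\in\mathcal P_k$, define the path cost, the least cost and the *excess* by

$$c_p(f)=\sum_{e\in p}l_e(x_e),\qquad \lambda_k(f)=\min_{q\in\mathcal P_k}c_q(f),\qquad r_p(f)=c_p(f)-\lambda_k(f).$$

When two flows $f,f'$ are compared, we write $x,c,r$ and $x',c',r'$ for the corresponding vectors. We put $t^+=\max\{t,0\}$. Since $c-r$ is constant on each $\mathcal P_k$,

$$c^Tg=r^Tg\qquad\text{whenever }\Lambda g=0.\tag{1}$$

### 2.2. The Boundedly Rational User Equilibrium

**Definition 1** (BRUE). For $\varepsilon\in\mathbb R_+^{\mathcal K}$, the set of BRUE flows is

$$\mathcal F(\varepsilon)=\{f\in\mathcal F_0\mid f_p>0\Rightarrow r_p(f)\le\varepsilon_k\ \text{ for all }k\in\mathcal K,\ p\in\mathcal P_k\}.$$

This set is compact, because it is defined within $\mathcal F_0$ by the continuous constraints $f_p(r_p(f)-\varepsilon_k)\le0$. It is nonempty, because it contains the Wardrop equilibria. These are the minimizers over $\mathcal F_0$ of the function

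$$\Phi(f)=\sum_{e\in E}\int_0^{x_e}l_e(\xi)\,d\xi$$

of Beckmann et al. (1956), whose gradient is $c(f)$.

### 2.3. The Best and Worst-case BRUE

The total travel time is $s(f)=c(f)^Tf=\sum_e x_el_e(x_e)$. The Best-case and Worst-case values are

$$v(\varepsilon)=\min_{f\in\mathcal F(\varepsilon)}s(f),\qquad w(\varepsilon)=\max_{f\in\mathcal F(\varepsilon)}s(f).$$

We denote by $\operatorname{dist}_1$ and $\operatorname{dist}_\infty$ the Hausdorff distances induced by the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

## 3. Comparing BRUE flows

We need a way to split the difference of two flows into pieces of bounded size, and a way to turn a BRUE flow into one with a narrower band.

### 3.1. Circuit decomposition

Consider the linear space

$$S=\{(g,\Delta g)\mid g\in\mathbb R^{\mathcal P},\ \Lambda g=0\}.$$

A nonzero vector of $S$ is *elementary* if its support is minimal under inclusion. Any vector of $S$ whose support lies in that of an elementary vector is a multiple of it. Since $S$ is defined by integer equations, elementary vectors can be scaled to be integral.

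**Definition 2.** A *circuit* is an integer vector $g$, with entries of greatest common divisor one, such that $(g,\Delta g)$ is an elementary vector of $S$. We let $\kappa$ be the maximum of $\frac12\|g\|_1$ over all circuits, and put $\kappa=1$ if there are none.

There are finitely many circuits, and they depend only on $\Lambda$ and $\Delta$. The positive entries of a circuit sum to $\frac12\|g\|_1$, and so do the absolute values of its negative entries.

**Lemma 1.** *We have $1\le\kappa\le m^{m/2}$.*

**Proof.** The lower bound follows from integrality. Let $g$ be a circuit. By matching negative and positive entries within each commodity, we can write $g=U\theta$ with $\theta\in\mathbb R^n$, $\theta>0$, where each column of $U$ is the difference of the unit vectors of two paths of one commodity. By Carathéodory's theorem for cones, we may take the columns of $U$ linearly independent.

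Let $B$ consist of the rows of $\Delta U$ indexed by the links $e$ with $(\Delta g)_e=0$. Its entries lie in $\{0,\pm1\}$, and $B\theta=0$. Every path occurring in a column of $U$ is in the support of $g$. Hence, if $B\theta'=0$, the vector $(U\theta',\Delta U\theta')\in S$ has its support inside that of $(g,\Delta g)$, and so $\theta'$ is a multiple of $\theta$. Thus $B$ has rank $n-1$. The columns of $\Delta U$ are circulations, and circulations form a proper subspace of $\mathbb R^E$. It follows that $n\le m$.

Form a square matrix $\hat B$ from $n-1$ independent rows of $B$ and a last row of ones. The cofactors of the last row form a nonzero integer vector $\hat\theta$ in the kernel of $B$. It is a multiple of $\theta$, so its entries have one sign. By Hadamard's inequality,

$$\|\hat\theta\|_1=|\det\hat B|\le n^{n/2}\le m^{m/2}.$$

The vector $U\hat\theta$ is integral, nonzero and proportional to $g$, so it is an integer multiple of $g$. Therefore $\frac12\|g\|_1\le\frac12\|U\hat\theta\|_1\le\|\hat\theta\|_1$. □

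A vector $a$ *conforms* to a vector $b$ if $a_i\ne0$ implies $a_ib_i>0$. Every nonzero vector of a linear subspace of $\mathbb R^n$ is a sum of elementary vectors of the subspace that conform to it (Rockafellar, 1969, Theorem 1). So for any $f,f'\in\mathcal F_0$ there are circuits $g^i$ and numbers $\theta_i>0$ such that

$$f'-f=\sum_i\theta_ig^i,\qquad (g^i,\Delta g^i)\text{ conforms to }(f'-f,\ x'-x).\tag{2}$$

The next lemma bounds the change in link costs through these circuits. This is the step that relies on separability and monotonicity.

**Lemma 2.** *Let $f,f'\in\mathcal F_0$, with a decomposition (2). Then $(c'-c)^Tg^i\ge0$ for all $i$. If $\tau\ge0$ and $(c'-c)^Tg^i\le\tau$ for all $i$, then $\|l(x')-l(x)\|_\infty\le\tau$.*

**Proof.** Put $z=l(x')-l(x)$. Both $z_e$ and $(\Delta g^i)_e$ are zero or have the sign of $x'_e-x_e$. Hence

$$(c'-c)^Tg^i=z^T\Delta g^i=\sum_{e\in E}|z_e|\,|(\Delta g^i)_e|\ge0.$$

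If $z_e\ne0$, then $x'_e\ne x_e$, so $(\Delta g^i)_e$ is a nonzero integer for some $i$. For that $i$ we get $|z_e|\le(c'-c)^Tg^i\le\tau$. □

### 3.2. Switching-cost approach

Fix $f\in\mathcal F_0$ and $\delta\ge0$, and put $\sigma_p=(r_p(f)-\delta)^+$. Consider the convex program

$$R(f,\delta):\qquad\min_{f'\in\mathcal F_0}\ \Phi(f')+\sum_{p\in\mathcal P}\sigma_p\,(f_p-f'_p)^+.$$

Each unit of flow that leaves path $p$ pays $\sigma_p$. In the lower-level problem of Eikenbroek et al. (2018), the added term is linear and acts as a subsidy to every user of a path. Our term benefits only the present users, so it does not attract new flow to a slow path.

The set of minimizers of $R(f,\delta)$ is nonempty and compact. We call a minimizer that is closest to $f$ in $\|\cdot\|_1$ a *$\delta$-repair* of $f$.

## 4. Parametric analysis

We first establish the properties of a repair, and then deduce the bounds for $v$, $\mathcal F$ and $w$.

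### 4.1. Behavior of the switching-cost problem

**Proposition 3.** *Let $f'$ be a $\delta$-repair of $f\in\mathcal F_0$. Then:*

(i) *if $f'_p>f_p$, then $r'_p=0$;*

(ii) *if $f'_p>0$, then $r'_p\le(r_p-\delta)^+$;*

(iii) $\|l(x')-l(x)\|_\infty\le\kappa\delta$;

(iv) $\|f'-f\|_1\le2\kappa\|x'-x\|_1$;

(v) *if $\varepsilon,\varepsilon'\ge0$, $\|\varepsilon-\varepsilon'\|_\infty\le\delta$ and $f\in\mathcal F(\varepsilon)$, then $f'\in\mathcal F(\varepsilon')$.*

**Proof.** (Parts (i) and (ii).) Let $p\ne q$ be paths of one commodity with $f'_p>0$. Moving a small amount of flow from $p$ to $q$ is feasible, so the one-sided derivative of the objective in this direction is nonnegative:

$$r'_q-r'_p+\sigma_p\mathbf 1[f'_p\le f_p]-\sigma_q\mathbf 1[f'_q<f_q]\ge0.\tag{3}$$

If $r'_p=0$, there is nothing to prove. Otherwise choose $q$ with $r'_q=0$. Then (3) gives $r'_p\le\sigma_p\mathbf 1[f'_p\le f_p]$, which proves both parts.

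(Part (iii).) Suppose that $f'_q<f_q$. Some path $p$ of the same commodity has $f'_p>f_p$, and $r'_p=0$ by (i). Now (3) gives $r'_q\ge\sigma_q\ge r_q-\delta$. Together with (i), this shows that for every path $p$,

$$r'_p-r_p\le0\ \text{ if }f'_p>f_p,\qquad r'_p-r_p\ge-\delta\ \text{ if }f'_p<f_p.\tag{4}$$

Let $g$ be a circuit in a decomposition (2). By (1), (4) and conformity,

$$(c'-c)^Tg=(r'-r)^Tg\le\delta\sum_{p:\,g_p<0}|g_p|\le\kappa\delta.$$

Lemma 2 gives (iii).

(Part (iv).) Suppose that $\Delta g^i=0$ for some $i$ in (2). The flow $f'-\theta_ig^i$ meets the demands and lies coordinatewise between $f$ and $f'$. It has the same link flow as $f'$ and no larger switching cost. It is therefore a minimizer of $R(f,\delta)$ that is strictly closer to $f$, a contradiction. So $\|\Delta g^i\|_1\ge1$ for every $i$. Since there is no cancellation in (2),

$$\|f'-f\|_1=\sum_i\theta_i\|g^i\|_1\le2\kappa\sum_i\theta_i\|\Delta g^i\|_1=2\kappa\|x'-x\|_1.$$

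(Part (v).) Let $p\in\mathcal P_k$ with $f'_p>0$. If $f_p=0$, then $r'_p=0$ by (i). If $f_p>0$, then $r'_p\le(\varepsilon_k-\delta)^+\le\varepsilon'_k$ by (ii). □

### 4.2. Behavior of the Best-case BRUE

A repair may move a large amount of flow when latencies are flat. By part (i), however, this flow moves to shortest paths, so at the new costs the movement cannot add travel time. This leads to our main theorem.

**Theorem 4.** *Under Assumption 1, for all $\varepsilon,\varepsilon'\in\mathbb R_+^{\mathcal K}$,*

$$|v(\varepsilon)-v(\varepsilon')|\le h\kappa D\,\|\varepsilon-\varepsilon'\|_\infty.$$

*The factor $h\kappa\le m^{m/2+1}$ depends on neither the latencies nor the demands.*

**Proof.** Put $\delta=\|\varepsilon-\varepsilon'\|_\infty$. Let $f\in\mathcal F(\varepsilon)$ and let $f'$ be a $\delta$-repair of $f$. By Proposition 3(v), $f'\in\mathcal F(\varepsilon')$. By (1) and Proposition 3(i),

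$$c'^T(f'-f)=\sum_p r'_p(f'_p-f_p)\le0.$$

Proposition 3(iii) gives $\|c'-c\|_\infty\le h\kappa\delta$. Hence

$$s(f')=c'^Tf'\le c'^Tf\le s(f)+h\kappa D\delta.\tag{5}$$

Choosing $f$ with $s(f)=v(\varepsilon)$ gives $v(\varepsilon')\le v(\varepsilon)+h\kappa D\delta$. The same argument applies with $\varepsilon$ and $\varepsilon'$ exchanged. The bound on $h\kappa$ follows from Lemma 1. □

On two parallel links we have $h=\kappa=1$, and the constant is then exact. Indeed, for unit demand and latencies $1$ and $\xi$, one finds $v(\varepsilon)=1-\varepsilon+\varepsilon^2$ for $0\le\varepsilon\le\frac12$.

**Remark 1.** If every $l_e$ is $\gamma$-Lipschitz, the same repair gives a bound without $\kappa$. With $z=l(x')-l(x)$, relations (1) and (4) yield

$$\|z\|_2^2\le\gamma\,z^T(x'-x)=\gamma\,(r'-r)^T(f'-f)\le\gamma D\delta.$$

Using $\|c'-c\|_\infty\le\sqrt h\,\|z\|_2$ in (5), we obtain $|v(\varepsilon)-v(\varepsilon')|\le D\sqrt{h\gamma D\delta}$.

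### 4.3. Behavior of the feasible set and the Worst-case BRUE

To pass from link costs to flows, define for $\tau\ge0$

$$\omega(\tau)=\max_{e\in E}\ \max\{|\xi-\xi'|\ :\ \xi,\xi'\in[0,D],\ |l_e(\xi)-l_e(\xi')|\le\tau\}.$$

If the latencies are strictly increasing, this is a common modulus of continuity of their inverses, and $\omega(\tau)\to0$ as $\tau\to0$.

**Theorem 5.** *Let Assumption 1 hold and let $\varepsilon,\varepsilon'\in\mathbb R_+^{\mathcal K}$. Put $\delta=\|\varepsilon-\varepsilon'\|_\infty$ and $\bar\varepsilon=\min\{\|\varepsilon\|_\infty,\|\varepsilon'\|_\infty\}$. Then:*

(i) *the sets of link cost vectors $\mathcal L(\varepsilon)=\{l(\Delta f)\mid f\in\mathcal F(\varepsilon)\}$ satisfy $\operatorname{dist}_\infty(\mathcal L(\varepsilon),\mathcal L(\varepsilon'))\le\kappa\delta$;*

(ii) $\operatorname{dist}_1(\mathcal F(\varepsilon),\mathcal F(\varepsilon'))\le2\kappa m\,\omega(\kappa\delta)$;

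(iii) $|w(\varepsilon)-w(\varepsilon')|\le(h\kappa+1)D\delta+\kappa m\,\bar\varepsilon\,\omega(\kappa\delta)$.

**Proof.** Let $f\in\mathcal F(\varepsilon)$ and let $f'\in\mathcal F(\varepsilon')$ be a $\delta$-repair of it. Proposition 3(iii) gives $\|l(x')-l(x)\|_\infty\le\kappa\delta$, and therefore $\|x'-x\|_\infty\le\omega(\kappa\delta)$. By Proposition 3(iv), $\|f'-f\|_1\le2\kappa m\,\omega(\kappa\delta)$. Parts (i) and (ii) follow by symmetry in $\varepsilon$ and $\varepsilon'$.

For (iii), the amount of flow that moves is

$$\mu=\sum_p(f_p-f'_p)^+=\tfrac12\|f-f'\|_1\le\min\{D,\ \kappa m\,\omega(\kappa\delta)\}.$$

A path with $f_p>f'_p$ is used by $f$, so it has $r_p\le\|\varepsilon\|_\infty\le\bar\varepsilon+\delta$. Using (1) and $r\ge0$, we get

$$s(f)-s(f')=r^T(f-f')+(c-c')^Tf'\le(\bar\varepsilon+\delta)\mu+h\kappa D\delta.\tag{6}$$

The right-hand side is at most the bound in (iii). Choose $f$ with $s(f)=w(\varepsilon)$, use $s(f')\le w(\varepsilon')$, and then exchange $\varepsilon$ and $\varepsilon'$. □

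**Corollary 6.** *Let Assumption 1 hold.*

(i) *If the latencies are strictly increasing, then $w$ is continuous and the path flow set $\mathcal F(\varepsilon)$ is continuous in the Hausdorff distance.*

(ii) *If $l_e(\xi)=a_e+b_e\xi^\beta$ with $b_e>0$ and $\beta\ge1$, then $\mathcal F$ and $w$ are globally Hölder continuous with exponent $1/\beta$. For $\beta=1$ they are globally Lipschitz.*

**Proof.** Part (i) follows from $\omega(\tau)\to0$. For (ii), the inequality $|\xi^\beta-\xi'^\beta|\ge|\xi-\xi'|^\beta$ gives $\omega(\tau)\le(\tau/\min_eb_e)^{1/\beta}$. Truncating all bands at $\bar c=h\max_el_e(D)$ leaves the BRUE sets unchanged and does not increase $\delta$. We may therefore assume $\bar\varepsilon,\delta\le\bar c$. Both bounds are then at most a constant times $\delta^{1/\beta}$. □

**Remark 2.** For $\varepsilon'=0$ the last term in Theorem 5(iii) vanishes. Under Assumption 1 alone we obtain $w(\varepsilon)\le w(0)+(h\kappa+1)D\|\varepsilon\|_\infty$ for all $\varepsilon\ge0$. This recovers the estimate of Massicot and Langbort (2024), with an explicit constant and no remainder term.

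## 5. Second-best toll pricing

For a toll vector $\alpha\in\mathbb R_+^E$, let $\mathcal F(\varepsilon,\alpha)$ be the BRUE set for the link costs $l_e+\alpha_e$. The objective $s$ still counts travel time only. Given caps $\bar\alpha\in\mathbb R_+^E$, with $\bar\alpha_e=0$ on links that cannot be tolled, the risk-prone problem of Di et al. (2016) and Eikenbroek et al. (2018) has the value

$$V(\varepsilon,\bar\alpha)=\min\{s(f)\mid 0\le\alpha\le\bar\alpha,\ f\in\mathcal F(\varepsilon,\alpha)\}.$$

The minimum is attained, since the feasible pairs $(\alpha,f)$ form a nonempty compact set.

Theorem 4 does not extend to a fixed toll. Take unit demand on two parallel links with constant travel times $0$ and $1$, and put a toll of $2$ on the first. The Best-case travel time is $1$ for $\varepsilon<1$ and $0$ for $\varepsilon\ge1$. The tolls must therefore be adjusted along with the band. The following lemma provides the adjustment.

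**Lemma 7.** *For every finite set $\mathcal N\subset\mathbb R^n$ there is a constant $\Gamma$ with the following property. For all $a\in\mathbb R_+^n$ and $\delta>0$ there is $\eta\in\mathbb R^n$ such that*

(i) *$\min\{a_j,\delta\}\le\eta_j\le\min\{a_j,\Gamma\delta\}$ for every $j$;*

(ii) *if $u\in\mathcal N$ and $u^T\eta\le0$, then $u^T(a-\eta)\le0$.*

**Proof.** Choosing one of the inequalities $u^Ty\ge0$ and $u^Ty\le0$ for each $u\in\mathcal N$ defines a polyhedral cone in $\mathbb R_+^n$. These finitely many cones cover $\mathbb R_+^n$. For each cone fix a finite set of nonzero generators, scaled so that the smallest positive entry of each generator is $1$. Let $\Gamma$ be the largest entry of the sum of all these generators.

Write $a=\sum_it_iy^i$ with $t_i>0$, where the $y^i$ are generators of one cone. Put

$$\eta=\sum_i\min\{t_i,\delta\}\,y^i.$$

The upper bounds in (i) are immediate. For the lower bound, fix $j$. If some $i$ has $y^i_j>0$ and $t_i\ge\delta$, then $\eta_j\ge\delta$. Otherwise $\eta_j=a_j$.

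For (ii), the numbers $u^Ty^i$ are all nonpositive or all nonnegative. In the second case, $u^T\eta\le0$ forces all of them to be zero. In both cases $u^T(a-\eta)=\sum_i(t_i-\delta)^+u^Ty^i\le0$. □

Define the linear map $T:\mathbb R^{\mathcal P}\times\mathbb R^E\to\mathbb R^{\mathcal P}$ by $T(\rho,\alpha)=\rho-\Delta^T\alpha$. From now on, $\Gamma$ is the constant of Lemma 7 for $\mathcal N=\{(g,-\Delta g)\mid g\text{ is a circuit}\}$. It depends only on $\Lambda$ and $\Delta$. Note that $(g,-\Delta g)^Ta=g^TTa$.

**Theorem 8.** *Under Assumption 1, for all bands $\varepsilon,\varepsilon'\in\mathbb R_+^{\mathcal K}$ and all caps $\bar\alpha,\bar\alpha'\in\mathbb R_+^E$,*

$$|V(\varepsilon,\bar\alpha)-V(\varepsilon',\bar\alpha')|\le2h^2\kappa\Gamma D\,\max\{\|\varepsilon-\varepsilon'\|_\infty,\ \|\bar\alpha-\bar\alpha'\|_\infty\}.$$

**Proof.** Let $\delta$ be the maximum on the right, and assume $\delta>0$. Let $(\alpha,f)$ attain $V(\varepsilon,\bar\alpha)$. For a path $p\in\mathcal P_k$ used by $f$, let $\rho_p\in[0,\varepsilon_k]$ be its excess with respect to the tolled costs. For an unused path put $\rho_p=0$. With $a=(\rho,\alpha)$, every path used by $f$ minimizes $(c-Ta)_p$ within its commodity.

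(Construction of a feasible pair.) Take $\eta$ from Lemma 7 and write $a'=a-\eta=(\rho',\alpha')$. Lemma 7(i) gives $0\le a'_j\le(a_j-\delta)^+$ for every $j$. Hence $0\le\alpha'\le\bar\alpha'$, and $0\le\rho'_p\le\varepsilon'_k$ for $p\in\mathcal P_k$. The entries of $\eta$ lie in $[0,\Gamma\delta]$, so $\|T\eta\|_\infty\le h\Gamma\delta$.

Let $f'$ minimize $\Phi(f')-(Ta')^Tf'$ over $\mathcal F_0$. Every path used by $f'$ minimizes $(c'-Ta')_p$ within its commodity $k$; call this minimum $\pi_k$. The tolled cost of $p$ under $\alpha'$ is $(c'-Ta')_p+\rho'_p$. It is at least $\pi_k$ for every path and at most $\pi_k+\varepsilon'_k$ for every used path. Thus $f'\in\mathcal F(\varepsilon',\alpha')$.

(Comparison of travel times.) Let $g$ be a circuit in a decomposition (2). Paths with $g_p<0$ are used by $f$, and paths with $g_p>0$ are used by $f'$. Since $\Lambda g=0$, it follows that

$$(c-Ta)^Tg\ge0\ge(c'-Ta')^Tg.\tag{7}$$

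By (7) and the first assertion of Lemma 2,

$$0\le(c'-c)^Tg\le-g^TT\eta\le2\kappa h\Gamma\delta.\tag{8}$$

The second assertion of Lemma 2 now gives $\|c'-c\|_\infty\le2h^2\kappa\Gamma\delta$.

Relation (8) also shows that $g^TT\eta\le0$. By Lemma 7(ii) we have $g^TTa'\le0$, and then $c'^Tg\le0$ by (7). Summing over (2) gives $c'^T(f'-f)\le0$. Consequently,

$$V(\varepsilon',\bar\alpha')\le s(f')\le c'^Tf\le V(\varepsilon,\bar\alpha)+2h^2\kappa\Gamma D\delta.$$

Exchanging the two sets of parameters completes the proof. □

**Remark 3** (Risk-averse tolls). For a fixed toll $\alpha$, inequality (6) applies to the costs $l_e+\alpha_e$, which have the same function $\omega$. The tolled total cost is $s(f)+\alpha^Tx$, and a repair changes $\alpha^Tx$ by at most $\|\alpha\|_1\omega(\kappa\delta)$. For fixed caps, the risk-averse value $\inf_{0\le\alpha\le\bar\alpha}\max_{f\in\mathcal F(\varepsilon,\alpha)}s(f)$ therefore satisfies the bound of Theorem 5(iii) with the additional term $\|\bar\alpha\|_1\omega(\kappa\delta)$.

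## 6. Illustrative examples

The first example shows that the function $\omega$ in Theorem 5 is needed. The second shows that the constant in Theorem 4 must grow exponentially. In both, all commodities have the same band, which we write as a scalar.

### 6.1. Example attaining the worst-case modulus

Take four nodes $o_1,o_2,t_1,t_2$ and the six links

$$(o_1,t_1),\ (o_2,t_2),\ (o_1,o_2),\ (o_2,o_1),\ (t_1,t_2),\ (t_2,t_1).$$

Commodity $k\in\{1,2\}$ sends one unit from $o_k$ to $t_k$. It has two paths: its direct link, and a detour of three links through the direct link of the other commodity. All links have the same latency $l$.

**Proposition 9.** *Let $l$ be continuous, convex and strictly increasing on $[0,2]$, with $l(0)>0$. Put $\varepsilon^0=2l(0)$. For $0<\delta\le2(l(1)-l(0))$,*

$$\operatorname{dist}_1(\mathcal F(\varepsilon^0+\delta),\mathcal F(\varepsilon^0))\ge4\,\omega(\delta/2),\qquad w(\varepsilon^0+\delta)-w(\varepsilon^0)\ge2\varepsilon^0\,\omega(\delta/2).$$

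**Proof.** Let $y_k$ be the flow on the detour of commodity $k$. By symmetry assume $y_1\ge y_2$. The excess of the first detour is

$$2l(y_1)+l(1+y_1-y_2)-l(1-y_1+y_2)\ge2l(y_1).$$

This exceeds $\varepsilon^0$ if $y_1>0$. So $\mathcal F(\varepsilon^0)$ consists of the single flow with $y_1=y_2=0$, and $w(\varepsilon^0)=2l(1)$.

Let $y\in(0,1]$ solve $l(y)-l(0)=\delta/2$. Convexity gives $l(\xi+t)-l(\xi)\ge l(t)-l(0)$ whenever $\xi,t\ge0$ and $\xi+t\le2$, so $y=\omega(\delta/2)$. In the flow with $y_1=y_2=y$, both detours have excess $2l(y)=\varepsilon^0+\delta$. This flow therefore belongs to $\mathcal F(\varepsilon^0+\delta)$. Its distance from $\mathcal F(\varepsilon^0)$ is $4y$, and its total travel time is $2l(1)+4y\,l(y)\ge w(\varepsilon^0)+2\varepsilon^0y$. □

Here $\omega$ is concave and $\omega(0)=0$, so $\omega(\delta/2)\ge\omega(\kappa\delta)/(2\kappa)$. The terms involving $\omega$ in Theorem 5 are thus attained up to constant factors. In particular, for the usual BPR function of power four, the Worst-case value is Hölder with exponent $1/4$ and in general with no larger exponent. The Best-case value of the same instance is Lipschitz.

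If instead $l\equiv1$, then $w(\varepsilon)=2$ for $\varepsilon<2$ and $w(2)=6$. So strict monotonicity cannot be dropped from Corollary 6(i).

### 6.2. Example with an exponential Lipschitz constant

**Proposition 10.** *For every $N\ge1$ there is an acyclic network with $14N+2$ links, one commodity, and convex, nondecreasing, piecewise linear latencies such that, for $\delta=2^{-N-1}$,*

$$v(1-\delta)-v(1)\ge2^ND\delta.$$

**Proof.** (The network.) The origin is $o_N$ and the destination is $t_N$. They are joined by a direct link $(o_N,t_N)$ and by the *spine*

$$o_N\to o_{N-1}\to\dots\to o_0\to t_0\to t_1\to\dots\to t_N.$$

For each $j=1,\dots,N$, add three links $A_j,B_j,C_j$ on six new nodes. We write $A_j^-$ and $A_j^+$ for the tail and head of $A_j$, and similarly for $B_j$ and $C_j$. We call the $5N+2$ links introduced so far *congestible*.

For each $j$, add two links of constant latency $1$,

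$$(o_j,A_j^-),\qquad(B_j^+,t_j),$$

and seven links of constant latency $0$,

$$(o_{j-1},A_j^-),\ (o_{j-1},C_j^-),\ (A_j^+,B_j^-),\ (A_j^+,C_j^-),\ (C_j^+,B_j^-),\ (C_j^+,t_{j-1}),\ (B_j^+,t_{j-1}).$$

The network is acyclic and has $14N+2$ links.

Apart from the direct link and the spine, every path leaves the spine once, traverses one of the sequences

$$C_j,\qquad A_jC_j,\qquad C_jB_j,\qquad A_jB_j,\qquad A_jC_jB_j$$

for a single $j$, and returns to the spine. We name a path by its sequence. We write $\hat A_j$ if it enters $A_j$ from $o_j$, and $\hat B_j$ if it leaves $B_j$ for $t_j$. Without the first hat it leaves the spine at $o_{j-1}$, and without the second it returns at $t_{j-1}$. Each hat adds $1$ to the cost of the path.

(The latencies.) Let $D=4N+2$. The *reference flow* $f^*$ sends $2N+1$ units over the direct link and one unit over each of the following $2N+1$ paths: the spine, the paths $\hat A_jC_j$, and the paths $C_j\hat B_j$. We call the $2N+2$ paths used by $f^*$ the *reference paths*. With $x^*=\Delta f^*$, a congestible link $e$ carrying flow $\xi$ has the *delay* $M(\xi-x_e^*)^+$, where $M$ is fixed below. Its latency equals its delay, except that $(o_0,t_0)$ has latency $1$ plus its delay.

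At $f^*$ all delays vanish. The direct link costs $0$ and the other reference paths cost $1$. Hence $f^*\in\mathcal F(1)$ and

$$v(1)\le2N+1=D/2.\tag{9}$$

(Auxiliary weights.) Define link weights $u\ge0$ as follows:

- the links $(o_j,o_{j-1})$ and $(t_{j-1},t_j)$ have weight $3^j$;
- the links $A_j$ and $B_j$ have weight $3^j-1$, and $C_j$ has weight $3^j-2$;
- the direct link has weight $\nu=3^{N+1}-3$;
- all other links have weight $0$.

Only congestible links have positive weight. The part of the spine from $o_{j-1}$ to $t_{j-1}$ has weight $3^j-3$, and the whole spine has weight $\nu$. For a path $p$ with $i$ hats, the weight $u(p)$ is given by the following table.

| Sequence | $u(p)-\nu$ |
|---|---|
| $C_j$ | $1$ |
| $A_jC_j$ or $C_jB_j$ | $(1-i)3^j$ |
| $A_jB_j$ | $(1-i)3^j+1$ |
| $A_jC_jB_j$ | $(2-i)3^j-1$ |

So every reference path has weight $\nu$, and every other path with at most one hat has weight at least $\nu+1$. Fix $M>2(2N+1+\|u\|_1)$.

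We claim that every $f\in\mathcal F(1-\delta)$ has least path cost $\lambda\ge1$. Suppose to the contrary that $\lambda<1$.

(All reference paths are used.) Every path used by $f$ costs less than $2$. Hence no path with two hats is used, and $x_e\le x_e^*+2/M$ on every congestible link. The total flow on paths other than the reference paths is therefore at most

$$\sum_pf_p\,(u(p)-\nu)=u^T(x-x^*)\le2\|u\|_1/M.$$

Each reference path contains a congestible link that lies on no other reference path, namely the direct link, $(o_0,t_0)$, $A_j$ or $B_j$. So $f_p\le f_p^*+2/M$ for each reference path. Since $f$ and $f^*$ have the same total, each reference path satisfies

$$f_p\ge f_p^*-2(2N+1+\|u\|_1)/M>0.$$

(The delays grow geometrically.) Let $z_e\ge0$ be the delay of link $e$ under $f$. The spine and the paths $\hat A_jC_j$ and $C_j\hat B_j$ are used, so each costs at most $\lambda+1-\delta$. Each of them thus has total delay at most $\lambda-\delta$. Put

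$$W_j=\lambda-\delta-\sum_{i=j+1}^N\left(z_{(o_i,o_{i-1})}+z_{(t_{i-1},t_i)}\right),\qquad j=0,\dots,N.$$

The bound for the spine gives $W_0\ge0$. Adding the bounds for $\hat A_jC_j$ and $C_j\hat B_j$ gives

$$z_{A_j}+z_{B_j}+2z_{C_j}\le W_j+W_{j-1}.$$

The paths $C_j$ and $A_jB_j$, without hats, cost at least $\lambda$. This gives

$$z_{C_j}\ge W_{j-1}+\delta,\qquad z_{A_j}+z_{B_j}\ge W_{j-1}+\delta.$$

Combining the three inequalities, we find $W_j\ge2W_{j-1}+3\delta$. By induction, $\lambda-\delta=W_N\ge3(2^N-1)\delta$. Hence

$$\lambda\ge(3\cdot2^N-2)\delta\ge2^{N+1}\delta=1,$$

a contradiction.

The claim gives $v(1-\delta)\ge D$. With (9), we obtain $v(1-\delta)-v(1)\ge D/2=2^ND\delta$. □

The flat parts of the latencies are not essential. Add $\gamma\xi$ to every latency, with $\gamma>0$. This raises each path cost by an amount between $0$ and $\tau=h\gamma D$. The new Best-case value $v_\gamma$ satisfies $v_\gamma(1-\delta-\tau)\ge D$ and $v_\gamma(1+\tau)\le D/2+\tau D$ for small $\gamma$. So the exponential lower bound also holds for the convex, strictly increasing latencies considered by Eikenbroek et al. (2018).

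## 7. Conclusion

For separable, continuous and nondecreasing latencies, an error in the indifference bands changes the Best-case average travel time by at most a multiple of that error. The multiple is determined by the network and its origin-destination pairs. The same holds for the optimal value of risk-prone toll pricing with link toll caps. The Worst-case value and the set of BRUE path flows are less stable. They are continuous for strictly increasing latencies, but their modulus of continuity can be as poor as that of the inverse latencies.

Our bounds place the largest possible Lipschitz constant of the Best-case average travel time, over networks with $m$ links, between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. We have not determined its exact growth, and we have not estimated the constant $\Gamma$ in Theorem 8. Non-separable latencies are not covered, since Lemma 2 compares flows and costs link by link.
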